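# A Simpler Proof of the Matrix Criterion for Leader-follower Consensus under Prescribed Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of a theorem of Chen and Dimarogonas on leader-follower multi-agent systems. The agents run the first order consensus protocol on a tree, and only the leaders add a prescribed performance input. The theorem assumes that a certain block matrix is positive semidefinite at a parameter no smaller than the decay rates of the exponential performance functions. It concludes that every trajectory starting within the performance bounds stays within them and reaches consensus. We obtain the bounds from the kernel of the matrix and one completed square. Consensus then follows from the direction of the inputs and their continuity at zero, without a Lyapunov function or Barbalat's lemma. The same proof allows arbitrary decay rates on connected graphs with at most one follower. Two worked examples, a chain and a star, close the paper.

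## I. INTRODUCTION

In the first order consensus protocol [12], every agent moves towards its neighbours, and on a connected graph all positions tend to one value. In a leader-follower network, some agents, the *leaders*, receive an additional input, while the *followers* run the protocol unchanged. What the leaders can achieve in this way has been studied as a controllability question in [13], [14].

Prescribed performance control (PPC) [1] keeps an error inside a shrinking interval by feeding back a transformed error that blows up at the endpoints. It was applied to average consensus in [8]. Related funnel couplings are analysed in [9], [10]. In these three works every agent is controlled.

Chen and Dimarogonas [2] applied PPC to the leaders only. Their main theorem states that, on a tree, a matrix inequality compatible with the decay rates guarantees consensus within the bounds. They later treated formations [3] and conditions on the topology [4]. The proof in [2] adds a weighted quadratic term to a barrier function and rearranges the derivative of the sum into a block quadratic form. This bounds the transformed errors uniformly in time. Convergence is then deduced from a bound on the second derivative of the sum and Barbalat's lemma. We know of no earlier proof that departs from this scheme.

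In this work we separate the two conclusions, and each becomes easy. To respect the bounds, the barrier only has to stay finite, so there is no need to construct a decreasing function. Consensus then holds for every solution that exists for all time, whatever the leader set and the decay rates. The contributions are: i) a self-contained proof of the full theorem of [2] along these lines; ii) as by-products, the same conclusion for all decay rates on connected graphs with at most one follower, and the exact admissible decay rate for a star led by its centre, with at least two followers and identical symmetric bounds.

Several ingredients are known. The barrier and the formula for its derivative are those of [2]. Dominating a term that lies in the range of the input matrix is the matching idea of robust control [5]. Monotonicity of the extreme positions is classical [11], and sums over the lowest agents are used in [6]. Our choice of times is a one-sided form of the fluctuation lemma [7]. Everything needed from these sources is proved below.

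Section II fixes the setting, and Section III contains the proof and its consequences. Section IV works out two examples, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with vertices $1,\dots,n$, where $n\ge2$, and edges numbered $k=1,\dots,m$. Write $\mathcal N_i$ for the set of neighbours of $i$, and orient the edges arbitrarily. Column $k$ of the *incidence matrix* $D=[d_{ik}]$ has $1$ at the head of edge $k$, $-1$ at its tail, and zeros elsewhere. The *Laplacian* is $L=DD^T$ and the *edge Laplacian* is $L_e=D^TD$. For a connected graph, $\ker D^T$ is spanned by the all-ones vector $\mathbf 1$.

### B. System Description

The first $n_f$ agents are followers and the other $n_l$ are leaders. The position $x_i\in\mathbb R$ of agent $i$ obeys

$$\dot x_i=\sum_{j\in\mathcal N_i}(x_j-x_i)+u_i, \tag{1}$$

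with $u_i=0$ for followers. If $u\in\mathbb R^{n_l}$ collects the inputs of the leaders, then $\dot x=-Lx+Bu$, where $B=[\,0\;\;I_{n_l}]^T$. The vector of relative positions is $\bar x=D^Tx$.

### C. Prescribed Performance Control

Edge $k$ carries a performance function

$$\rho_k(t)=(\rho_{k0}-\rho_{k\infty})e^{-l_kt}+\rho_{k\infty},\qquad \rho_{k0}>\rho_{k\infty}>0,\quad l_k>0, \tag{2}$$

and an interval $\mathcal D_k$, equal to $(-M_k,1)$ or $(-1,M_k)$ with $M_k>0$. In [2] the sign of $\bar x_k(0)$ selects the interval; here either choice is allowed. The *performance bounds* are

$$\hat x_k(t):=\frac{\bar x_k(t)}{\rho_k(t)}\in\mathcal D_k,\qquad k=1,\dots,m. \tag{3}$$

The transformed error is $\varepsilon_k=T_k(\hat x_k)$. As usual in PPC, $T_k$ is a smooth increasing bijection from $\mathcal D_k$ onto $\mathbb R$ with $T_k(0)=0$. A bound on $|\varepsilon_k|$ therefore confines $\hat x_k$ to a compact subinterval of $\mathcal D_k$. By the chain rule,

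$$\dot\varepsilon_k=\frac{T_k'(\hat x_k)}{\rho_k}\,(\dot{\bar x}_k+\alpha_k\bar x_k),\qquad \alpha_k:=-\frac{\dot\rho_k}{\rho_k}=l_k\Big(1-\frac{\rho_{k\infty}}{\rho_k}\Big)<l_k. \tag{4}$$

### D. Problem Statement

A closed loop *achieves consensus within the bounds* if every solution that satisfies (3) at $t=0$ exists and satisfies (3) for all $t\ge0$, and has $\bar x(t)\to0$ as $t\to\infty$.

**Problem 1.** Find conditions under which PPC feedback, applied to the leaders alone, makes (1) achieve consensus within the bounds.

## III. MAIN RESULTS

Let $D_l=B^TD$ consist of the leader rows of $D$ (this matrix is called $D_i$ in [2]). The relative positions satisfy

$$\dot{\bar x}=-L_e\bar x+D_l^Tu. \tag{5}$$

The graph is a tree in [2], but we use only the following.

**Assumption 1.** The graph $\mathcal G$ is connected.

For arbitrary gains $g_k>0$, the control law of [2] is

$$u=-D_lv,\qquad v_k=\frac{g_k}{\rho_k}\,T_k'(\hat x_k)\,T_k(\hat x_k). \tag{6}$$

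The closed loop is smooth on the open set where (3) holds, so it has unique maximal solutions there. Two properties can be read off from (6).

**(a)** $v_k$ is zero or has the sign of $\bar x_k$. If edge $k$ joins a leader $i$ to $j$, then $d_{ik}\bar x_k=x_i-x_j$, so the term $-d_{ik}v_k$ of $u_i$ is zero or has the sign of $x_j-x_i$.

**(b)** $v_k\to0$ as $\bar x_k\to0$, uniformly in $t$, because $\rho_k\ge\rho_{k\infty}>0$.

We now state the theorem. Theorem 1 of [2] is the case in which $\mathcal G$ is a tree and $\gamma$ is the largest value $\bar\gamma$ satisfying (7).

**Theorem 1.** *Let Assumption 1 hold, and let $\rho_k$ and $T_k$ be as in Section II-C. Suppose that, for some $\gamma\ge\max_k l_k$,*

$$\Gamma=\begin{bmatrix}D_l^TD_l&\frac12\big(L_e-\gamma(I_m-D_l^TD_l)\big)\\[2pt] \frac12\big(L_e-\gamma(I_m-D_l^TD_l)\big)&\gamma L_e\end{bmatrix}\succeq0. \tag{7}$$

*Then the system (1) with the control (6) achieves consensus within the bounds.*

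*Proof.* **Step 1: the bounds hold for all time.** If $D_lw=0$, then $y=(w,0)$ satisfies $y^T\Gamma y=0$, so $\Gamma y=0$ by (7). The lower block of this equation says $(L_e-\gamma I_m)w=0$. The columns of the symmetric matrix $L_e-\gamma I_m$ are thus orthogonal to $\ker D_l$, which means that $L_e-\gamma I_m=D_l^TK$ for some matrix $K$. Now (5) reads

$$\dot{\bar x}+\gamma\bar x=D_l^T(u-K\bar x). \tag{8}$$

Put $W=\frac12\sum_kg_k\varepsilon_k^2$. From (4), $\alpha_k\le\gamma$, $v_k\bar x_k\ge0$ and $D_lv=-u$, we get

$$\dot W\le v^T(\dot{\bar x}+\gamma\bar x)=-|u|^2+u^TK\bar x\le\tfrac14|K\bar x|^2. \tag{9}$$

The right-hand side is bounded by a constant while (3) holds, so $W$ grows at most linearly. On a finite interval of existence, each $\hat x_k$ therefore stays in a compact subinterval of $\mathcal D_k$, the velocity $\dot x$ is bounded, and the solution can be continued. Hence the solution exists and satisfies (3) for all $t\ge0$.

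**Step 2: every such solution reaches consensus.** By (1) and (a), a lowest agent has $\dot x_i\ge0$ and a highest agent has $\dot x_i\le0$. The functions $\min_ix_i$ and $\max_ix_i$ are locally Lipschitz, and almost everywhere have the velocity of an agent attaining them. So the minimum is nondecreasing, the maximum is nonincreasing, and both converge. Translate the positions so that $\min_ix_i\to0$. Then $x_j\ge-o(1)$ for every $j$.

Take a maximal nonempty set $S$ of agents whose sum $\sigma=\sum_{i\in S}x_i$ has $\liminf_{t\to\infty}\sigma=0$. There is one, because some agent is lowest at arbitrarily late times. Choose times $t_\nu\to\infty$ along which $\sigma\to0$ and $\dot\sigma\le o(1)$. Such times exist: otherwise, for some $\eta>0$ and all large $t$, $\sigma<\eta$ would imply $\dot\sigma\ge\eta$, forcing $\liminf\sigma\ge\eta$.

Along these times, $x_i\to0$ for each $i\in S$. A negative term of $u_i$ comes from a neighbour below $x_i$, and such a neighbour is within $o(1)$ of $x_i$. Hence $u_i\ge-o(1)$ by (b), and summing (1) over $S$ gives

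$$\sum_{i\in S}\sum_{j\in\mathcal N_i}x_j\le\dot\sigma+o(1)\le o(1).$$

Each summand is at least $-o(1)$, so $x_j(t_\nu)\to0$ for every neighbour $j$ of an agent in $S$. By maximality $j\in S$, and by connectedness $S=\mathcal V$. Thus the monotone function $\max_ix_i$ also tends to $0$, and $\bar x\to0$. ∎

**Remark 1.** The proof uses neither the composite function $W+\frac\gamma2|\bar x|^2$ of [2] nor the rearrangement of its derivative. Its only differential estimate for the barrier is (9). It also needs no uniform bound on $\varepsilon$, on $\dot\varepsilon$ or on a second derivative. The reason is that a large input can only push a nearly lowest agent upwards, which helps Step 2. Uniform boundedness is nevertheless recovered at the end: $\varepsilon$ and $u$ are continuous on $[0,\infty)$ and tend to zero with $\bar x$.

The hypothesis on $\gamma$ entered only through (8) and the inequality $\alpha_k\le\gamma$. It can therefore be replaced by a condition that is checked by inspection.

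**Proposition 1.** *Let Assumption 1 hold, and let $\rho_k$ and $T_k$ be as in Section II-C. Suppose that the follower rows of $L-\gamma I_n$ are all equal for some*

$$\gamma\ge\max_k\,l_k\big(1-\rho_{k\infty}/\rho_{k0}\big).$$

*Then (1) with (6) achieves consensus within the bounds. In particular, this holds for all decay rates if $n_f\le1$.*

*Proof.* By (4), $\alpha_k(t)\le\alpha_k(0)\le\gamma$. Let $q^T$ be the common follower row, with $q=0$ if there are no followers. The follower rows of $L-\gamma I_n-\mathbf 1q^T$ vanish, so this matrix equals $BH$ for some $H$. Multiplying on the left by $D^T$ gives

$$(L_e-\gamma I_m)D^T=D_l^TH.$$

Since $\bar x$ lies in the range of $D^T$, we have $\bar x=D^T(D^T)^+\bar x$, where $+$ denotes the pseudoinverse. So (8) holds with $K=H(D^T)^+$, and the rest of the proof of Theorem 1 applies unchanged. If $n_f\le1$, the condition on the rows holds for every $\gamma$. ∎

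The case without followers is the fully controlled setting, for which see [8], [9].

**Remark 2.** On a connected graph, (7) implies the row condition. Indeed, $L_e-\gamma I_m=D_l^TK$ gives $D^T(L-\gamma I_n-BKD^T)=0$. Each column of the bracket is then a multiple of $\mathbf 1$, while the follower rows of $B$ are zero.

This shows how restrictive (7) is. Consider a tree with $n\ge3$ and $n_f\ge2$. If two follower rows of $L-\gamma I_n$ are equal, every third vertex adjacent to one of these followers is adjacent to both. Connectedness gives a common neighbour, and the absence of cycles makes both followers leaves. Comparing the two rows in the column of either follower gives $\gamma=1$. So on such a tree, (7) can hold only if $\gamma=1$ and all followers are leaves attached to one leader.

We turn to the two classes of trees singled out in [2].

**Definition 1.** The *chain* on $n$ vertices has the edges $(i,i+1)$, and the *star* with centre $n$ has the edges $(i,n)$, for $1\le i<n$.

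A chain with one follower admits every decay rate, by Proposition 1. For a star led by its centre, [2] gives the sufficient condition $\max_kl_k\le1$. With identical symmetric bounds, the exact condition is as follows.

**Proposition 2.** *Consider a star with $n\ge3$ whose only leader is the centre. Let every edge have $\mathcal D_k=(-1,1)$ and the same performance function $\rho$ of the form (2), with parameters $\rho_0,\rho_\infty,l$. Then (1) with (6) achieves consensus within the bounds if and only if*

$$l\,(1-\rho_\infty/\rho_0)\le1. \tag{10}$$

*If (10) fails, no other input of the leader achieves this either.*

*Proof.* Every follower row of $L-I_n$ equals $(0,\dots,0,-1)$, so (10) is sufficient by Proposition 1.

Conversely, start from $x_1=-x_2=a\in(0,\rho_0)$, with all other agents at $0$. Whatever the input, (1) gives $x_1(t)-x_2(t)=2ae^{-t}$. The bounds on the edges $(1,n)$ and $(2,n)$ then require $ae^{-t}<\rho(t)$. Letting $a\to\rho_0$ gives $\rho_0e^{-t}\le\rho(t)$ for all $t\ge0$, with equality at $t=0$. Hence $\dot\rho(0)\ge-\rho_0$, which is (10). ∎

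## IV. EXAMPLES

Two examples, both checkable by hand, compare these results with the matrix criterion.

First take a chain of $20$ agents, with all edges oriented the same way and agent $1$ as the only follower. Let $w$ be the indicator vector of $r$ consecutive edges between leaders, where $1\le r\le18$. Then $w^Tw=r$ and $w^TL_ew=|D_lw|^2=2$. For $y=(\tau w,w)$ this gives

$$y^T\Gamma y=2\tau^2+\tau\big(2-\gamma(r-2)\big)+2\gamma.$$

With $r=1$ and $\tau=-\frac12$, nonnegativity requires $\gamma\ge\frac13$. With $r=18$ and $\tau=\frac12$, it requires $\gamma\le\frac14$. So (7) fails for every $\gamma$. Proposition 1 nevertheless gives consensus within the bounds for all decay rates and all positive gains.

Next take the star simulated in [2], which has ten followers, $M_k=1$ and $\rho(t)=4.9e^{-lt}+0.1$. The matrix criterion covers $l\le1$. By Proposition 2, the exact range is $l\le50/49$.

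## V. CONCLUSIONS

We have reproved the theorem of [2] in two steps. The kernel of the matrix in (7) shows that the barrier grows at most linearly, which keeps the trajectory within the bounds. On a connected graph, the direction of the inputs and their continuity at zero then force consensus.

The second step places no condition on the leader set or on the decay rates. For the control (6) on other connected leader-follower graphs, it therefore remains only to decide whether a solution can approach the performance boundary in finite time.
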